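# Graph-based ranks on the complete graph: consistency depends on the parity of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample test RISE of Zhou and Chen ranks the edges of a similarity graph whose density is set by a parameter $k$. Taking the complete graph removes this parameter, and we ask which alternatives the test can then detect. For the overall rank of Euclidean distances, the test is consistent against all pairs of distinct densities with full support in $\mathbb R^d$ if and only if $d$ is odd. In odd dimensions no moment or smoothness condition is needed, and consistency holds even when both normalized rank sums have the same limits as under the permutation null. In even dimensions we characterize the undetectable pairs with finite $d$th moments. They include smooth positive densities at total variation distance almost one, against which the asymptotic power is arbitrarily close to the level, for both the overall and the graph-induced rank. For the overall rank, appending one coordinate of pure noise restores consistency.

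**Keywords:** Rank-based method; two-sample test; consistency; inter-point distances; ANOSIM

## 1 Introduction

### 1.1 Consistency of tests built on inter-point distances

Zhou and Chen (2023) introduced two ways of ranking the edges of a similarity graph, and a two-sample test, RISE, based on the two within-sample rank sums. They leave the choice of the graph open. They also remark that RISE, unlike an unweighted edge-count test, retains power on the complete graph. This suggests a test with no tuning parameter, and raises the question of whether it detects every difference between two distributions. The closest earlier results are as follows.

- **Sparse graphs.** Edge-count tests are universally consistent on the $k$-nearest neighbor graph ($k$-NNG) with fixed $k$ (Schilling, 1986) and on the minimum spanning tree (Henze and Penrose, 1999). Zhou and Chen (2023, Theorem 7) treat the graph-induced rank with bounded $k$. Kanekar (2025) and Athreya et al. (2026) reach $k=o(N)$ for unweighted $k$-NNGs on $N$ observations. These results rely on the edges being short.
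- **Energy and kernel statistics.** These use all pairs, and their population contrast is positive because the kernel is definite (Székely and Rizzo, 2013). A translation-invariant kernel misses perturbations supported in a gap of its spectrum (Sriperumbudur et al., 2010), an idea that we borrow for our examples. Wei et al. (2025) study when kernel statistics are degenerate under an alternative.
- **Ranks of distances.** The within-sample and between-sample distance distributions together identify equality of two laws (Maa et al., 1996), but rank sums keep only a few numbers from them. The ANOSIM test (Clarke, 1993) compares mean ranks of distances, and Betken et al. (2024) analyze a related Wilcoxon statistic. An example of Bleakley and Ramdas (2026) shows that the contrast behind nearest neighbor ranks can have the wrong sign.
- **General weighted graphs.** For change-point tests, Wu et al. (2026) give null approximations that cover dense graphs. Their weighted component has a positive normalized limit exactly when the mean within-sample and between-sample weights differ.

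The usual proof of consistency shows that a population contrast is nonzero. That proof is unavailable here, because the rank kernel depends on the unknown distributions and need not be definite. We use instead the fact that RISE is two-sided, so that it also rejects when its numerator fluctuates on a larger scale than the permutation standard deviation.

After describing the ranks (Section 2), we reduce consistency to two convolution equations (Section 3). We solve them, with different outcomes in odd and even dimensions (Section 4), and then study explicit alternatives (Section 5). Section 6 discusses the assumptions and what remains open.

## 2 Graph-based ranks on the complete graph

Let $Z_1,\dots,Z_N\in\mathbb R^d$ have distinct pairwise distances, and measure similarity by the negative Euclidean distance. For $k=N-1$ the $k$-NNG is complete, and the two ranks take the following form for $i\ne j$.

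- **Overall rank:**
$$R_{ij}=\#\{u<v:\ \|Z_u-Z_v\|\ge\|Z_i-Z_j\|\}.$$
- **Graph-induced rank** (symmetrized):
$$R_{ij}=N-(n_{ij}+n_{ji})/2,$$
where $Z_j$ is the $n_{ij}$th nearest neighbor of $Z_i$.

In both cases $R_{ii}=0$.

## 3 The two-sample test on the complete graph

### 3.1 The problem and the statistic

Let $Z_1,\dots,Z_m\sim F_X$ and $Z_{m+1},\dots,Z_N\sim F_Y$ be independent, and put $n=N-m$. The dimension and the two laws are fixed, while $N\to\infty$ and $m/N\to p\in(0,1)$. We write
$$q=1-p,\qquad H=pF_X+qF_Y,\qquad \delta=F_X-F_Y .$$
Unless stated otherwise, we assume the following.

**Condition (F).** Each of $F_X$ and $F_Y$ has a Lebesgue density and gives positive mass to every ball.

The within-sample rank sums are $U_x=\sum_{i,j\le m}R_{ij}$ and $U_y=\sum_{i,j>m}R_{ij}$. Standardize
$$U_w=\frac{n-1}{N-2}U_x+\frac{m-1}{N-2}U_y\qquad\text{and}\qquad U_{\rm diff}=U_x-U_y$$
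under the permutation null distribution to obtain $Z_w$ and $Z_{\rm diff}$. A component with variance zero is set to zero. The RISE statistic is
$$T_R=Z_w^2+Z_{\rm diff}^2$$
(Zhou and Chen, 2023, Theorem 3).

We call RISE *consistent* against $(F_X,F_Y)$ if $T_R\to\infty$ in probability, and *blind* to the pair if $T_R=O_P(1)$. The permutation $p$-value is at most $2/T_R$ by Markov's inequality. Consistency therefore gives power tending to one both for permutation critical values and for fixed ones.

### 3.2 A criterion for consistency

For a finite signed measure $\nu$, define the radial function
$$\psi_\nu(w)=(\nu\otimes\nu)\{(x,y):\|x-y\|>\|w\|\},\qquad w\in\mathbb R^d .$$
Consider the equations
$$\psi_H*\delta\equiv0\qquad\text{and}\qquad\psi_\delta*H\equiv0. \tag{1}$$

**Theorem 1.** *Use the overall rank. If (1) fails, then $|Z_w|\to\infty$ in probability, so RISE is consistent. If (1) holds and $m/N=p+O(N^{-1/2})$, then RISE is blind.*

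Appendix A contains the proof. The first equation would arise for any fixed translation-invariant kernel. The second appears because the ranks estimate the kernel from the pooled sample.

## 4 Asymptotic properties

We write $\hat\nu(\xi)=\int e^{i\xi\cdot x}\,d\nu(x)$, and call the support of a Fourier transform the *spectrum*.

**Theorem 2 (Odd dimensions).** *If $d$ is odd, then (1) implies $F_X=F_Y$. Hence RISE with the overall rank is consistent against every pair $F_X\ne F_Y$ satisfying (F).*

**Theorem 3 (Even dimensions).** *Let $d$ be even.*

1. *If (1) holds, then $\hat F_X=\hat F_Y$ in a neighborhood of the origin.*
2. *Suppose both laws have finite $d$th moments. Then (1) holds if and only if, on each sphere centered at the origin, at least one of $\hat F_X-\hat F_Y$ and $p\hat F_X+q\hat F_Y$ vanishes identically.*

Theorem 2 and the first part of Theorem 3 are proved in Appendix B, and the second part in Appendix C. Parity enters through the signed distribution of $\|x-y\|$ under $\delta\otimes\delta$. Near the origin, the first equation in (1) constrains its cosine transform. The second constrains its sine transform if $d$ is odd, and its cosine transform again if $d$ is even. A measure on a half-line is determined by both transforms near the origin, but not by one of them.

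The first part of Theorem 3 shows that most familiar alternatives are still detected in even dimensions. They include all shifts and rescalings, all differences in a finite moment, and all pairs in which one law has an exponential moment. The second part shows that a given pair $F_X\ne F_Y$ with finite $d$th moments satisfies (1) for at most one $p$. Section 5 gives such a pair for every $p$.

**Corollary 4.** *Let $F_X\neq F_Y$ be arbitrary Borel probability measures on $\mathbb R^d$, and fix $\sigma>0$. If $d$ is even, append a zero coordinate to each observation. Then add independent $N(0,\sigma^2I)$ noise to each observation. RISE with the overall rank is consistent on the resulting data.*

Indeed, Gaussian convolution is injective and produces positive densities, so Theorem 2 applies. If $d$ is even and (F) already holds, appending one independent Gaussian coordinate is enough. The change of dimension is needed, since Gaussian convolution preserves the condition in the second part of Theorem 3.

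For the graph-induced rank we have a partial counterpart, proved in Appendix D.

**Theorem 5.** *Suppose both laws have finite $d$th moments. RISE with the graph-induced rank is consistent whenever $\iint\|x-y\|^d\,d\delta(x)\,d\delta(y)\ne0$. This holds if $d$ is odd, $F_X\ne F_Y$, and their moments of order at most $(d-1)/2$ agree. In particular, it holds for all $F_X\neq F_Y$ when $d=1$.*

## 5 Striped alternatives

Let $h$ be an even, strictly positive Schwartz density with spectrum in the closed unit ball. To obtain one, square a nonzero real even Schwartz function with spectrum in the ball of radius $1/2$, convolve with a Gaussian density, and normalize. Let $s$ be a nonzero finite linear combination of the functions $\sin(jt)$ with $j$ odd, such that $\sup|s|<1$. For $\omega>3$, define
$$f_X(x)=h(x)\{1+s(\omega x_1)\},\qquad f_Y(x)=h(x)\{1-s(\omega x_1)\}. \tag{2}$$
These densities are smooth and positive, and have all moments. As $\omega\to\infty$, their total variation distance tends to the average of $|s|$ over a period. Taking for $s$ a Fejér mean of the square wave makes this average as close to one as desired.

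**Theorem 6.** *Let $m=n$.*

1. *Let $d$ be even, and use either rank. Then RISE is blind to (2). Moreover, given $\alpha,\varepsilon\in(0,1)$, for every sufficiently large fixed $\omega$ the level-$\alpha$ permutation test satisfies*
$$\limsup_{N\to\infty}|\mathbb P(\text{reject})-\alpha|\le\varepsilon .$$
2. *Let $d$ be odd, and use the overall rank. Under (2), $Z_{\rm diff}=O_P(1)$, and $Z_w/N$ converges in probability to a nonzero constant of sign $(-1)^{(d-1)/2}$.*
3. *Let $d\equiv3\pmod 4$, and use the overall rank. There are distinct positive Schwartz densities for which $Z_{\rm diff}=O_P(1)$ and $Z_w/\sqrt N$ has a nondegenerate centered normal limit.*

See Appendix E for the proof. For a general ratio $p$ and even $d$, the densities $h\{1+qs(\omega x_1)\}$ and $h\{1-ps(\omega x_1)\}$ satisfy (1) by Theorem 3. Together with Theorems 1 and 2, this proves the equivalence stated in the abstract for every fixed ratio of sample sizes.

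When $m=n$, ANOSIM is the permutation test that rejects for large $Z_w$ computed from the overall rank. Theorem 6 therefore gives the following behavior under (2).

| Dimension | $Z_w$ | RISE | ANOSIM |
|---|---|---|---|
| $d\equiv1\pmod4$ | tends to $+\infty$ | power tends to $1$ | power tends to $1$ |
| $d\equiv3\pmod4$ | tends to $-\infty$ | power tends to $1$ | power tends to $0$ |
| $d$ even | bounded in probability | blind | blind |

In the third part of the theorem, $U_x/N^4$ and $U_y/N^4$ have the same limits as their permutation means, yet RISE is consistent. Thus Theorem 2 cannot be obtained from the limits of the rank sums. The univariate Wilcoxon test, by contrast, is not consistent when its population contrast vanishes (see Grendar, 2026).

## 6 Discussion and conclusion

### 6.1 The support condition

Full support cannot simply be dropped when $d\ge2$. Let $F_X$ be uniform on the two balls of radius $0.1$ centered at $\pm e_1$, and let $F_Y$ be uniform on those centered at $\pm e_2$. Take $m=n$ and the overall rank.

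Every between-sample distance exceeds all same-ball distances and is below all opposite-ball distances. Thus $U_w$ minus its permutation mean is proportional to $n^2$ times the difference between the numbers of same-ball and opposite-ball pairs. This product is $O_P(N^3)$. The population contrast behind $Z_{\rm diff}$ vanishes by symmetry.

The two variance limits in (A.3) below are still positive. In the notation used there, $\int\tilde K(x,x)\,dH(x)=1$, and $\kappa((1-t)e_1)>\kappa((1+t)e_1)$ for small $t>0$. The latter holds because moving outward leaves the contribution of the point's own ball unchanged and increases all other distances. Hence $T_R=O_P(1)$.

### 6.2 Conclusion

On the complete graph, RISE with the overall rank detects every full-support alternative in odd dimensions. In even dimensions it misses a class that Theorem 3 describes exactly under a moment condition. Corollary 4 gives a randomized version that is consistent without any assumption on the two laws.

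These are statements about fixed alternatives, and they do not imply that the complete graph is preferable at a given sample size. We have not settled whether the graph-induced rank is always consistent under (F) in odd dimensions $d\ge3$.

## References

- S. Athreya, B. B. Bhattacharya, Y. Dahiya, K. Das, S. Ghoshal, S. Maniyar and E. S. Roy (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.
- A. Betken, A. Marjanovic and K. Proksch (2024). A two-sample test based on averaged Wilcoxon rank sums over interpoint distances. arXiv:2408.10570.
- K. Bleakley and A. Ramdas (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.
- K. R. Clarke (1993). Non-parametric multivariate analyses of changes in community structure. *Aust. J. Ecol.* 18, 117–143.
- I. M. Gel'fand and G. E. Shilov (1964). *Generalized Functions*, Vol. 1. Academic Press.
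- M. Grendar (2026). Detection coherence of tests. arXiv:2608.11177.
- J. Hájek (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 361–374.
- N. Henze and M. D. Penrose (1999). On the multivariate runs test. *Ann. Statist.* 27, 290–298.
- R. R. Kanekar (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.
- J.-F. Maa, D. K. Pearl and R. Bartoszyński (1996). Reducing multidimensional two-sample data to one-dimensional interpoint comparisons. *Ann. Statist.* 24, 1069–1074.
- L. Mattner (1997). Strict definiteness of integrals via complete monotonicity of derivatives. *Trans. Amer. Math. Soc.* 349, 3321–3342.
- W. Rudin (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.
- M. F. Schilling (1986). Multivariate two-sample tests based on nearest neighbors. *J. Amer. Statist. Assoc.* 81, 799–806.
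- B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf and G. R. G. Lanckriet (2010). Hilbert space embeddings and metrics on probability measures. *J. Mach. Learn. Res.* 11, 1517–1561.
- G. J. Székely and M. L. Rizzo (2013). Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143, 1249–1272.
- A. Wei, M. Jalali and D. J. Sutherland (2025). Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. arXiv:2512.13997.
- C. Wu, Z. Cai, H. Chen and D. Zhou (2026). Change-point detection with multiple similarity graphs. arXiv:2612.01723.
- D. Zhou and H. Chen (2023). A new ranking scheme for modern data and its application to two-sample hypothesis testing. *Conference on Learning Theory*. arXiv:2112.12948.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries for both ranks

**Normalization.** For the overall rank, put
$$A_{ij}=N^{-2}\sum_{u,v}\operatorname{sgn}(\|Z_u-Z_v\|-\|Z_i-Z_j\|).$$
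For the graph-induced rank, let $A$ be the symmetrization of the matrix with entries $N^{-1}\sum_u\operatorname{sgn}(\|Z_i-Z_u\|-\|Z_i-Z_j\|)$. In both cases $|A_{ij}|\le1$, $A_{ii}=1-1/N$ and $\sum_{i,j}A_{ij}=0$. Off the diagonal, $A_{ij}$ is almost surely an increasing affine function of $R_{ij}$. We may therefore compute $Z_w$ and $Z_{\rm diff}$ from the off-diagonal entries of $A$.

Let $V_d$ be the variance of these entries, let $V_r$ be the variance of their row averages, and put $V_w=V_d-2V_r(N-1)/(N-2)$. Let $D$ be the sum of the two within-sample averages of the entries minus twice the between-sample average. Let $D'$ be the mean row average in the first sample minus that in the second. The permutation moments of Zhou and Chen (2023, Theorem 1), which hold for any symmetric array, give
$$U_w-\mathbb E_\pi U_w=\frac{m(m-1)n(n-1)}{(N-1)(N-2)}D,\qquad \operatorname{Var}_\pi U_w=\frac{2m(m-1)n(n-1)}{(N-2)(N-3)}V_w,$$
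$$U_{\rm diff}-\mathbb E_\pi U_{\rm diff}=\frac{2mn(N-1)}{N}D',\qquad \operatorname{Var}_\pi U_{\rm diff}=4mn(N-1)V_r .$$
Here $\pi$ denotes the permutation distribution. Hence
$$Z_w=\frac{c_ND}{\sqrt{2V_w}},\qquad Z_{\rm diff}=\frac{c_N'D'}{\sqrt{V_r}},\qquad c_N\sim pqN,\quad c_N'\sim\sqrt{pqN}. \tag{A.1}$$

Let $\delta_N$ be the difference of the two empirical measures, and let $H_N$ be the pooled empirical measure. Set $Q=\iint A\,d\delta_N\,d\delta_N$ and $Q'=\iint A\,d\delta_N\,dH_N$, with the diagonal included. Direct calculation gives
$$D=Q+O(N^{-1}),\qquad D'=\frac{N}{N-1}Q',\qquad D=\frac{N-1}{N-2}\Big(Q-\frac4N\Big)\ \text{ if } m=n. \tag{A.2}$$

**Limits of the variances.** Write $B(x,r)$ for a Euclidean ball. For the overall and the graph-induced rank respectively, define
$$K(x,y)=2\psi_H(x-y)-1,\qquad K(x,y)=1-H(B(x,\|x-y\|))-H(B(y,\|x-y\|)).$$
The Glivenko–Cantelli theorem for balls gives $\max_{i,j}|A_{ij}-K(Z_i,Z_j)|\to0$ in probability. Put
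$$\kappa(x)=\int K(x,y)\,dH(y),\qquad \tilde K(x,y)=K(x,y)-\kappa(x)-\kappa(y).$$
Then $\int\kappa\,dH=0$, and the law of large numbers for bounded V-statistics gives
$$V_r\to\|\kappa\|^2_{L^2(H)},\qquad V_w\to\|\tilde K\|^2_{L^2(H\otimes H)} \tag{A.3}$$
in probability. Both limits are positive under (F). Indeed, $\kappa$ and $\tilde K$ are continuous, $\kappa$ tends to $-1$ or $-1/2$ at infinity, and $\tilde K(x,x)=1-2\kappa(x)$.

**A moment bound.** Put $\zeta=\delta_N-\delta$ and $\gamma=H_N-H$, and suppose $m/N=p+O(N^{-1/2})$. For bounded measurable $\phi$, $j\le4$ and $\nu_1,\dots,\nu_j\in\{\zeta,\gamma\}$,
$$\mathbb E\Big(\int\phi\,d\nu_1\cdots d\nu_j\Big)^2\le C\|\phi\|_\infty^2N^{-j}. \tag{A.4}$$
For centered empirical measures, expand the square. A term has mean zero unless each of its sample indices occurs at least twice. This leaves $O(N^j)$ terms, each of size $O(\|\phi\|_\infty^2N^{-2j})$. The deterministic part $(m/N-p)\delta$ of $\gamma$ has total variation $O(N^{-1/2})$, so it preserves the bound.

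### A.2 The overall rank

Define the multilinear form
$$\mathcal B(\mu_1,\mu_2;\nu_1,\nu_2)=\int\operatorname{sgn}(\|u-v\|-\|x-y\|)\,d\mu_1(x)\,d\mu_2(y)\,d\nu_1(u)\,d\nu_2(v).$$
It is symmetric within each pair of arguments and changes sign when the pairs are exchanged. We have $Q=\mathcal B(\delta_N,\delta_N;H_N,H_N)$ and $Q'=\mathcal B(\delta_N,H_N;H_N,H_N)$.

Put $a=\psi_\delta*H$ and $b=\psi_H*\delta$. These functions are continuous and vanish at infinity. When $m/N=p+O(N^{-1/2})$, multilinearity and (A.4) give
$$Q=\theta+4\int b\,d\zeta-4\int a\,d\gamma+O_P(N^{-1}),\qquad Q'=2\int b\,dH+O_P(N^{-1/2}), \tag{A.5}$$
where $\theta=2\int b\,d\delta$. If (1) holds, then $Q=O_P(N^{-1})$ and $Q'=O_P(N^{-1/2})$. By (A.1)–(A.3), RISE is blind.

Now suppose (1) fails, and assume only $m/N\to p$. Apply (A.5) with $m/N$ in place of $p$, and call its constant term $\theta_N$. The corresponding versions of $a$ and $b$ converge uniformly. The central limit theorem therefore gives $\sqrt N(Q-\theta_N)\to N(0,\tau^2)$ in distribution, where
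$$\tau^2=\frac{16}{p}\operatorname{Var}_{F_X}(b-pa)+\frac{16}{q}\operatorname{Var}_{F_Y}(b+qa).$$
If $\tau=0$, continuity and (F) make $b-pa$ and $b+qa$ constant on $\mathbb R^d$. Both constants are zero, so (1) holds, a contradiction. Thus $\tau>0$.

Since the normal limit has a continuous distribution function, $\sup_c\mathbb P(|Q-c|\le M/N)\to0$ for every $M$. Hence $N|D|\to\infty$ in probability, whatever the values of $\theta_N$. As $V_w\le1$, (A.1) gives $|Z_w|\to\infty$ in probability. ∎

## Appendix B. Proof of Theorem 2 and the first part of Theorem 3

We use a standard fact from Wiener's theory (Rudin, 1991, Theorem 9.3):

> (W) If $\psi\in L^\infty(\mathbb R^d)$, $\phi\in L^1(\mathbb R^d)$ and $\psi*\phi=0$, then $\hat\phi$ vanishes on the spectrum of $\psi$.

Assume (1). Let $\mu$ be the image of $\delta\otimes\delta$ under $(x,y)\mapsto\|x-y\|$, and put
$$\mathsf C(t)=\int\cos(tr)\,d\mu(r),\qquad \mathsf S(t)=\int\sin(tr)\,d\mu(r).$$
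For $\Theta$ uniform on the unit sphere, let $\sigma_\nu(\rho)=\mathbb E|\hat\nu(\rho\Theta)|^2$. By rotation invariance,
$$\sigma_\delta(\rho)=\mathbb E\,\mathsf C(\rho\Theta_1). \tag{B.1}$$

**Step 1: near zero, $\mathsf S$ is a polynomial if $d$ is odd, and $\mathsf C$ is a polynomial if $d$ is even.** Choose $t_0>0$ such that $\hat H(\xi)\ne0$ for $\|\xi\|<t_0$. By (W) and the second equation in (1), the spectrum of $\psi_\delta$ misses this open ball.

Take a smooth function $\chi$ supported in $[-t_1,t_1]$ with $t_1<t_0$, and put $\Phi(r)=\int\chi(t)\cos(tr)\,dt$. Since $\Phi$ is even and entire, $w\mapsto\Phi(\|w\|)$ extends to the entire function $\Phi(\sqrt{w\cdot w})$ on $\mathbb C^d$. It is Schwartz on $\mathbb R^d$. The inequality $|\operatorname{Im}\sqrt{w\cdot w}|\le\|\operatorname{Im}w\|$ bounds the extension by $\|\chi\|_1e^{t_1\|\operatorname{Im}w\|}$. By the Paley–Wiener–Schwartz theorem, its spectrum lies in the ball of radius $t_1$.

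The same is then true of $\phi(w)=\operatorname{div}\{w\,\Phi(\|w\|)\}$. Fubini's theorem and the divergence theorem give
$$0=\int\psi_\delta\,\phi=\int\Big(\int_{\|w\|<r}\phi(w)\,dw\Big)d\mu(r)=|\mathbb S^{d-1}|\int r^d\,\Phi(r)\,d\mu(r).$$
Now $r^d\cos(tr)$ equals $\pm\partial_t^d\sin(tr)$ for odd $d$, and $\pm\partial_t^d\cos(tr)$ for even $d$. Integrating by parts in $t$, and then integrating against $\mu$, yields
$$\int\chi^{(d)}\,\mathsf S=0\quad(d\text{ odd}),\qquad \int\chi^{(d)}\,\mathsf C=0\quad(d\text{ even}).$$
As $\chi$ is arbitrary, the transform in question agrees on $(-t_0,t_0)$ with a real polynomial $P$.

**Step 2: $\mathsf C$ is real analytic on $(-t_0,t_0)$.** For even $d$ this is Step 1. For odd $d$, the function $M(z)=\int e^{izr}\,d\mu(r)$ is holomorphic in the upper half-plane and continuous on its closure. On $(-t_0,t_0)$, the function $M-iP$ takes the real values $\mathsf C$. By Schwarz reflection it extends holomorphically across this interval.

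**Step 3: $\mathsf C$ vanishes near zero.** Write $\mathsf C(t)=\sum_jc_jt^{2j}$ near zero. By (B.1),
$$\sigma_\delta(\rho)=\sum_jc_j\,\mathbb E(\Theta_1^{2j})\,\rho^{2j}.$$
Suppose some $c_j\ne0$. Then $\sigma_\delta$ has no zero in some interval $(0,\rho_0)$. Each centered sphere with radius in this interval thus contains a point where $\hat\delta\ne0$.

The spectrum of $\psi_H$ is invariant under orthogonal maps. By (W) and the first equation in (1), it misses $\{0<\|\xi\|<\rho_0\}$. Take a nonzero Schwartz function $\phi_0\ge0$ with spectrum in $\{\|\xi\|\le\rho_0/2\}$. Then $\psi_H*\phi_0$ has spectrum in $\{0\}$, so it is a polynomial. It vanishes at infinity, so it is zero. This is impossible, because $\psi_H$ is continuous and nonnegative with $\psi_H(0)=1$.

Thus $\mathsf C$ and $\sigma_\delta$ vanish near zero, which proves the first part of Theorem 3.

**Step 4: odd $d$.** The holomorphic extension of $M-iP$ now vanishes on an interval, so $M=iP$ on the closed upper half-plane. Taking real parts on the real axis gives $\mathsf C\equiv0$. By (B.1), $\hat\delta\equiv0$, that is, $F_X=F_Y$. Theorem 1 completes the proof of Theorem 2. ∎

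## Appendix C. Proof of the second part of Theorem 3

Let $\nu\in\{H,\delta\}$, and write $r=\|x-y\|$ and $\rho=\|\xi\|>0$. The moment condition makes $\psi_\nu$ integrable. The Fourier transforms of balls and spheres give
$$\hat\psi_\nu(\xi)=\iint(2\pi r/\rho)^{d/2}J_{d/2}(\rho r)\,d\nu\,d\nu,$$
$$\rho^{d-2}\sigma_\nu(\rho)=2^{\ell}\,\Gamma(d/2)\iint r^{-\ell}\rho^{\ell}J_\ell(\rho r)\,d\nu\,d\nu,$$
where $\ell=d/2-1$ and $J$ is the Bessel function of the first kind.

Apply the identity
$$(\rho^{-1}\partial_\rho)^j\{\rho^\ell J_\ell(\rho r)\}=r^j\rho^{\ell-j}J_{\ell-j}(\rho r)$$
with $j=d-1$. The moment condition justifies differentiation under the integral. Here $\ell-j=-d/2$, and $J_{-d/2}=(-1)^{d/2}J_{d/2}$ because $d$ is even. Consequently $\Lambda_\nu(t)=t^{d/2-1}\sigma_\nu(\sqrt t)$ belongs to $C^{d-1}(0,\infty)$, and
$$\hat\psi_\nu(\xi)=c_d\,\Lambda_\nu^{(d-1)}(\|\xi\|^2),\qquad c_d\ne0 .$$
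Taking Fourier transforms, (1) is equivalent to
$$\Lambda_H^{(d-1)}\Lambda_\delta\equiv0\quad\text{and}\quad\Lambda_\delta^{(d-1)}\Lambda_H\equiv0\qquad\text{on }(0,\infty). \tag{C.1}$$

The condition on spheres in the theorem says that $\Lambda_H\Lambda_\delta\equiv0$. It implies (C.1), since each factor then vanishes on the open set where the other is nonzero.

Conversely, assume (C.1), and suppose $\Lambda_H\Lambda_\delta$ is nonzero at some $t_*$. Near $t_*$, the two functions agree with nonzero polynomials of degree at most $d-2$. Let $I\subset(0,\infty)$ be the largest open interval containing $t_*$ on which both agreements hold.

Suppose $I$ has an endpoint $e\in(0,\infty)$. By continuity, each function has a nonzero derivative of some order between $0$ and $d-2$ at $e$. By Taylor's theorem, neither vanishes in a punctured neighborhood of $e$. Then (C.1) and continuity force both $(d-1)$th derivatives to vanish near $e$. Both agreements extend past $e$, contradicting maximality.

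Hence $I=(0,\infty)$, and $\Lambda_\delta$ is a nonzero polynomial. But $\Lambda_\delta$ vanishes near zero by the first part of the theorem, a contradiction. ∎

## Appendix D. Proof of Theorem 5

Define
$$\mathcal T(\mu_1,\mu_2;\nu)=\int\operatorname{sgn}(\|x-u\|-\|x-y\|)\,d\mu_1(x)\,d\mu_2(y)\,d\nu(u),$$
where a point in place of a measure denotes a point mass. The form is antisymmetric in its last two arguments. For the graph-induced rank, therefore,
$$Q=\mathcal T(\delta_N,\delta_N;H_N),\qquad Q'=\tfrac12\mathcal T(H_N,\delta_N;H_N).$$
The linear term of $Q$ is $\int b_g\,d\zeta+\int a_g\,d\gamma$, where $b_g(z)=\mathcal T(z,\delta;H)+\mathcal T(\delta,z;H)$ and
$$a_g(z)=\mathcal T(\delta,\delta;z)=-2\iint\mathbf 1(\|x-z\|<\|x-y\|)\,d\delta(x)\,d\delta(y).$$
Both functions are continuous by dominated convergence.

The argument of Section A.2 gives consistency unless $b_g+pa_g$ and $b_g-qa_g$ are both constant. In that case $a_g$ is constant. By Fubini's theorem, $a_g$ is integrable and
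$$\int a_g(z)\,dz=-2\operatorname{vol}B(0,1)\iint\|x-y\|^d\,d\delta\,d\delta .$$
An integrable constant is zero, so the first assertion follows.

The second assertion is a known definiteness property (see Mattner, 1997), whose short proof we recall. For $d=2j+1$, scaling gives
$$r^d=c\int_0^\infty\Big\{e^{-tr^2}-\sum_{l=0}^j\frac{(-tr^2)^l}{l!}\Big\}t^{-1-d/2}\,dt,$$
where $c\ne0$ and the integrand has constant sign. For $l\le j$, each monomial of $\|x-y\|^{2l}$ has degree at most $j$ in $x$ or in $y$. It therefore integrates to zero against $\delta\otimes\delta$. The remaining term $\iint e^{-t\|x-y\|^2}d\delta\,d\delta$ is positive for every $t>0$, because $\delta\ne0$. ∎

## Appendix E. Proof of Theorem 6

We identify measures with their densities, so that $H=h$ and $\delta=2h\,s(\omega x_1)$. The spectrum of $\delta$ lies in the unit balls centered at $j\omega e_1$ with $j$ odd.

The integral $\int_{\|u\|\le1}e^{iu\cdot z}du$ depends only on $\|z\|$. For Schwartz $\phi$, Fourier inversion therefore gives
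$$\int_{B(y,\|v\|)}\phi=(2\pi)^{-d}\int\hat\phi(\eta)\,e^{-i\eta\cdot y}\,\beta_{\|\eta\|}(v)\,d\eta,\qquad \beta_\rho(v)=\|v\|^d\int_{\|u\|\le1}e^{i\rho u\cdot v}\,du. \tag{E.1}$$
For Schwartz $f$, let $\mathcal Lf$ be the Fourier transform of $\|v\|^df(v)$. Then
$$\int\beta_\rho f=\int_{\|u\|\le1}\mathcal Lf(\rho u)\,du. \tag{E.2}$$

### E.1 Even dimensions

**Three vanishing integrals.** For even $d$, we have $\mathcal Lf=(-\nabla^2)^{d/2}\hat f$. By the divergence theorem, (E.2) vanishes whenever the spectrum of $f$ misses the sphere of radius $\rho>0$. We claim that, for all $y$ and $z$,
$$\int H(B(y,\|x-z\|))\,d\delta(x)=\int H(B(x,\|x-z\|))\,d\delta(x)=\int\delta(B(x,\|x-z\|))\,d\delta(x)=0. \tag{E.3}$$
In each integral, insert (E.1) with $v=x-z$, and integrate first in $v$.

- In the first, $f(v)=\delta(v+z)$. Its spectrum lies at distance at least $\omega-1>1$ from the origin, while $\|\eta\|\le1$.
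- In the second, $f(v)=e^{-i\eta\cdot(v+z)}\delta(v+z)$, whose spectrum is that of $\delta$ shifted by $\eta$. It lies at distance at least $\omega-2>1$ from the origin, while $\|\eta\|\le1$.
- In the third, $f$ has the same form, with $\eta$ in the spectrum of $\delta$. Here $\|\eta\|$ is within $1$ of an odd multiple of $\omega$. Each point in the spectrum of $f$ has norm within $2$ of an even multiple. These norms differ because $\omega>3$.

This proves (E.3). It follows that $\mathcal B$ vanishes whenever its first pair contains $\delta$ and its second pair contains $H$, and that
$$\mathcal T(\cdot,\delta;H)=\mathcal T(\delta,\cdot\,;H)=\mathcal T(\delta,\delta;\cdot)=0.$$
In particular, $\int K(x,y)\,d\delta(y)=0$ for both ranks and all $x$.

**Expansion of the statistic.** By these identities and (A.4), the overall rank satisfies
$$Q=\iint K\,d\zeta\,d\zeta+\mathcal B(\delta,\delta;\gamma,\gamma)+O_P(N^{-3/2}),\qquad Q'=\int\kappa\,d\zeta+O_P(N^{-1}).$$
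The graph-induced rank satisfies
$$Q=\iint K\,d\zeta\,d\zeta+\mathcal T(\zeta,\delta;\gamma)+\mathcal T(\delta,\zeta;\gamma)+O_P(N^{-3/2}),$$
$$Q'=\int\kappa\,d\zeta+\tfrac12\mathcal T(H,\delta;\gamma)+O_P(N^{-1}).$$
A convex set meets each line parallel to $e_1$ in an interval. Integration by parts along these lines gives $|\delta(E)|\le C/\omega$ for every convex set $E$, where $C$ depends only on $h$ and $s$. In each displayed $\mathcal B$ or $\mathcal T$ term, integrating one argument $\delta$ first produces a multiple of the $\delta$-measure of a ball or a half-space. The resulting kernels are thus bounded by $C/\omega$.

Let $g_i=\pm1$ be the sample labels, and define
$$W=\frac1N\sum_{i\ne j}g_ig_j\tilde K(Z_i,Z_j),\qquad W'=\frac1{\sqrt N}\sum_ig_i\kappa(Z_i).$$
In the leading terms we may replace $\zeta$ by $\delta_N$, because $K$ annihilates $\delta$. We may then replace $K$ by $\tilde K$ in the double integral, because $\delta_N$ has total mass zero. Also, $N^{-1}\sum_i\tilde K(Z_i,Z_i)\to1$. With the norms of (A.3), equations (A.1)–(A.4) now give
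$$Z_w=\frac{W}{\sqrt2\,\|\tilde K\|}+\epsilon_N+o_P(1),\qquad Z_{\rm diff}=\frac{W'}{\|\kappa\|}+\epsilon_N'+o_P(1), \tag{E.4}$$
where $\mathbb E(\epsilon_N^2+\epsilon_N'^2)\le C/\omega^2$.

**The sampling limit.** Write $\tilde K=\sum_l\lambda_l\,\varphi_l\otimes\varphi_l$, with $\lambda_l\ne0$ and $\varphi_l$ orthonormal in $L^2(H)$. The $\varphi_l$ are bounded, since $\tilde K$ is. As $\tilde K$ annihilates $H$ and $\delta$, each $\varphi_l$ has mean zero under both $F_X$ and $F_Y$. The same holds for $\kappa$.

Since $(F_X+F_Y)/2=H$, the vector $N^{-1/2}\sum_ig_i(\kappa,\varphi_1,\dots,\varphi_L)(Z_i)$ converges in distribution to $(\mathcal G\kappa,\mathcal G\varphi_1,\dots,\mathcal G\varphi_L)$. Here $\mathcal G$ is the centered Gaussian process whose covariance is the inner product of $L^2(H)$. The terms with $l>L$ contribute to $W$ a degenerate sum with second moment at most $2\sum_{l>L}\lambda_l^2$. Hence
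$$(W,W')\to\Big(\sum_l\lambda_l\{(\mathcal G\varphi_l)^2-1\},\ \mathcal G\kappa\Big)=:(W_\infty,W'_\infty)$$
in distribution. Put
$$T_\infty=\frac{W_\infty^2}{2\|\tilde K\|^2}+\frac{W_\infty'^2}{\|\kappa\|^2}.$$
Its distribution function $F_\infty$ does not depend on $\omega$. It is continuous, because $T_\infty$ is a polynomial of degree four in $\mathcal G\varphi_1$ once the orthogonal Gaussian coordinates are fixed. By (E.4), $T_R=O_P(1)$ and
$$\lim_{\omega\to\infty}\limsup_{N\to\infty}\ \sup_t|\mathbb P(T_R\le t)-F_\infty(t)|=0. \tag{E.5}$$

**The permutation limit.** Condition on the pooled sample, and let $g$ be a uniform balanced vector of signs. For any symmetric array $M$, the moment formulas of Section A.1 give
$$\mathbb E_\pi\Big(\frac1N\sum_{i\ne j}g_ig_jM_{ij}\Big)^2\le\frac C{N^2}\sum_{i\ne j}M_{ij}^2. \tag{E.6}$$
For every such labeling,
$$\frac{NQ}4-1=\frac1N\sum_{i\ne j}g_ig_jA_{ij}-\frac1N.$$
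By (E.6), replacing $A$ by $K$ in this sum has a negligible effect. Replacing $K$ by $\tilde K$ changes it by $2N^{-1}\sum_i\kappa(Z_i)=o_P(1)$. Truncating $\tilde K$ after $L$ terms has conditional mean square error at most $C\sum_{l>L}\lambda_l^2+o_P(1)$. Likewise, the row averages in $Z_{\rm diff}$ may be replaced by $\kappa(Z_i)$, since their mean square difference tends to zero.

The functions $\kappa,\varphi_1,\dots,\varphi_L$ are bounded, and their pooled empirical covariances converge to those under $H$. The central limit theorem for sampling without replacement (Hájek, 1960) therefore gives the same Gaussian vector as above. It follows that the permutation distribution function of $T_R$ converges uniformly to $F_\infty$ in probability.

The permutation $p$-value is thus $1-F_\infty(T_R)+o_P(1)$. Since $F_\infty(T_\infty)$ is uniform, (E.5) proves part 1.

### E.2 Odd dimensions

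The reflection $x\mapsto-x$ preserves $H$ and changes the sign of $\delta$. Hence $\int b\,dH=0$, and (A.5) gives $Z_{\rm diff}=O_P(1)$. Also, $Z_w/N$ converges in probability to a positive multiple of $\theta$.

Let $f$ be the density of $x-y$ under $\delta\otimes\delta$, so that $\hat f=|\hat\delta|^2$. Then $\theta=-2\int(1-\psi_H)f$. Applying (E.1) with $\hat\phi=|\hat h|^2$ and $y=0$, and then (E.2), gives
$$\theta=-2(2\pi)^{-d}\int|\hat h(\eta)|^2\int_{\|u\|\le1}\mathcal Lf(\|\eta\|u)\,du\,d\eta .$$
For odd $d$, the Fourier transform of $\|v\|^d$ agrees away from the origin with
$$\frac{4^d\pi^{d/2}\,\Gamma(d)}{\Gamma(-d/2)}\,\|\xi\|^{-2d}$$
(Gel'fand and Shilov, 1964, Chapter II, §3.3). The spectrum of $f$ misses the closed unit ball. So for $\|z\|\le1$,
$$\mathcal Lf(z)=\frac{2^d\,\Gamma(d)}{\pi^{d/2}\,\Gamma(-d/2)}\int\frac{|\hat\delta(\xi)|^2}{\|\xi-z\|^{2d}}\,d\xi .$$
The sign of $\Gamma(-d/2)$ is $(-1)^{(d+1)/2}$. Thus $\theta$ is nonzero with sign $(-1)^{(d-1)/2}$, which proves part 2.

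For part 3, fix a large $L$, and for $t\in[0,1]$ let
$$f_X^t(x)=(1-t)f_X(x)+t\,h(x-Le_1),\qquad f_Y^t(x)=f_X^t(-x).$$
The corresponding contrast $\theta(t)$ is continuous in $t$, and $\theta(0)<0$ by part 2. At $t=1$, a between-sample distance exceeds an independent within-sample distance with probability tending to one as $L\to\infty$. Hence $\theta(1)\to2$, and for large $L$ there is a $t\in(0,1)$ with $\theta(t)=0$.

The two densities at this $t$ are distinct, since on the unit ball their Fourier transforms differ by $2it\sin(L\xi_1)\hat h(\xi)$. By Theorem 2, (1) fails for them, so $\tau>0$ in Section A.2. Equations (A.1)–(A.3) and (A.5) then give a nondegenerate centered normal limit for $Z_w/\sqrt N$. Reflection symmetry again gives $Z_{\rm diff}=O_P(1)$. ∎
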